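\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{} \emph{(#1):}}
\newcommand{\oprocend}{\hfill$\bullet$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\AAA}{\mathbf{A}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\nulls}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
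\DeclareMathOperator{\av}{av}
\allowdisplaybreaks

\title{Stability Limits of the Srivastava--Cort\'es Linear Equation Solver over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much variation of the network the Srivastava--Cort\'es solver for linear equations with separable data can tolerate when its gains are fixed before the equation is known. For undirected networks we give a complete answer. If the variation of the network vanishes on average, every choice of gains solves every consistent equation. Otherwise, every choice of gains diverges on some $2\times2$ positive definite equation with arbitrarily small symmetric local matrices. A periodic fluctuation of a single edge weight suffices, however weak or slow. For weight-balanced digraphs, we give a gain condition that is linear in the condition number of the problem, where the known one is quadratic, and prove that its leading constant is exact for small step sizes. One additional state removes the dependence on the condition number.
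\end{abstract}

\section{Introduction}
In many network problems, each agent contributes a summand to the matrix and to the constant vector of a common linear equation. Srivastava and Cort\'es~\cite{SC} designed a solver for this setting in which agents exchange only vectors and the local matrices are arbitrary. On a fixed undirected graph, their dynamics descends an energy function and needs no tuning. Moreover, the solutions of the equation are equilibria on every balanced graph. One would therefore expect mild changes of an undirected network to be harmless. We show that they are not, identify the cause, and compute the gain needed to overcome it.

\emph{Literature Review:} When each agent holds some rows of the equation, projection methods converge over switching graphs with no gain condition~\cite{MLM,SAH}. For summed data, the methods in~\cite{SOM,LT} need positive definite local matrices, and~\cite{XBL} transmits whole matrices. The best result we know for the solver of~\cite{SC} over time-varying networks is~\cite[Theorem IV.5]{SC}. It assumes a null space condition and strong connectivity at all times, and it asks for a gain that grows at least quadratically with the condition number. The gain bound is described there as conservative, and we have found no study of whether time variation makes such a bound necessary.

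That switching among stable systems can cause instability is classical~\cite{Lib}. In distributed optimization, specially constructed graph sequences destabilize NIDS~\cite{SVL} and heavy-ball iterations~\cite{DNY}, and destroy the linear speedup of stochastic Push-Pull~\cite{WHAY}. Here, instead, the network is given, and we characterize all the undirected ones for which failure occurs. From~\cite{SVL} we take the treatment of the Laplacian as a norm-bounded uncertainty and the idea of seeking worst cases that saturate the bound. Tightness is examined numerically there, whereas we prove it using graphs with nonnegative weights. Our last algorithm adapts the double tracking used in aggregative optimization~\cite{LXH}, and its analysis follows the small-gain approach of~\cite{NOS}.

\emph{Statement of Contributions:} We first associate with a time-varying network a scalar, the drift, whose positivity makes the solver diverge on suitable data. For undirected networks, we express the drift as a dissipation rate and use this to prove a dichotomy: either all gains work for all equations, or no gains do. We then consider weight-balanced networks with mixing parameter $\rho$. We give an explicit gain condition that needs no null space assumption, together with examples that match it asymptotically. For consensus gains $\alpha,\gamma$ and normalized step size $K\to0$, the critical condition number is asymptotic to
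\[
\frac{(\alpha+\gamma)(1-\rho^2)^{3/2}}{K\rho^2}.
\]
Finally, we show that the limitation belongs to the dynamics and not to the problem: a three-state algorithm finds least-squares solutions with a step size independent of the condition number.\footnote{Bold lowercase letters denote stacked vectors $\xx=[x_1;\dots;x_n]$. For these we use the normalized inner product $\langle\xx,\yy\rangle=\frac1n\sum_ix_i^*y_i$ and its norm. Matrix norms are induced 2-norms. $J$ replaces each block of a stacked vector by the average of the blocks, and $\Pi=I-J$. We identify $\one\otimes x$ with $x$, which preserves norms. A Laplacian $L$ acts on stacked vectors as $L\otimes I$. $\AAA$ and $\MM$ are block diagonal with blocks $A_i$ and $M_i$. The first standard basis vector is $\iota$. For bounded $f$, we let $\av f=\limsup_{T\to\infty}\frac1T\int_0^Tf$. The upper density of a set of times is $\av$ of its indicator.}

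\section{Preliminaries}\label{sec:prelim}
This section collects the network model and the facts on linear systems that we use.

\emph{Time-Varying Networks:} A \emph{network} is a bounded measurable map $t\mapsto L(t)$, $t\ge0$, into the Laplacians of weight-balanced digraphs on $n\ge2$ nodes, such that
\begin{equation}\label{eq:joint}
\frac12\int_t^{t+T_0}(L+L^\top)\succeq\mu\Pi\qquad\text{for all }t\geq 0
\end{equation}
for some $T_0,\mu>0$. The individual graphs may be disconnected. The network is \emph{undirected} if $L=L^\top$. For $\rho\in(0,1)$, we let $\mathcal N_\rho$ be the class of networks, of any size, with $\|L(t)-\Pi\|\le\rho$ for all $t$, cf.~\cite{SVL}.

For every network and $\alpha>0$, the dynamics $\dot\xx=-\alpha L\xx$ is uniformly exponentially stable on $\range\Pi$. Indeed, $\|L\xx\|^2=O(\langle\xx,L\xx\rangle)$ by the Cauchy--Schwarz inequality. Hence~\eqref{eq:joint} bounds $\|\xx(t)\|^2$ by a multiple of $\int_t^{t+T_0}\langle\xx,L\xx\rangle$, which is proportional to the decrease of $\|\xx\|^2$ over that interval.

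To measure time variation, we compare adjacent windows:
\[
\Delta_h(t)=\int_{t+h}^{t+2h}L-\int_t^{t+h}L .
\]
We call the network \emph{quasi-static} if $\av\|\Delta_h\|=0$ for every $h>0$. This holds, for instance, if $L(t)$ converges or $\dot L(t)\to0$. If $\Delta_h\equiv0$ for all rational $h>0$, then the primitive of $L$ is affine, so $L$ is constant almost everywhere (a.e.). In particular, a periodic network is quasi-static only if it is constant a.e.

\emph{Linear Systems:} We use three standard facts.
\begin{itemize}
\item[(F1)] A uniformly bounded sequence of matrix functions has a subsequence converging weak-$*$ on bounded intervals. Along it, the associated transition matrices converge locally uniformly, by the Arzel\`a--Ascoli theorem and uniqueness of solutions.
\item[(F2)] Let $F$ be Hurwitz and $\sup_\omega\|G_2(\ii\omega I-F)^{-1}G_1\|<1/\rho$. Then all solutions of $\dot z=Fz+G_1u$ with $\|u(t)\|\le\rho\|G_2z(t)\|$ decay exponentially~\cite{KPZ}.
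\item[(F3)] A linear system with bounded coefficients is uniformly exponentially stable if $\int_{t_0}^\infty\|z\|^2=O(\|z(t_0)\|^2)$ for all solutions, uniformly in $t_0$~\cite{Dat}.
\end{itemize}

\section{Problem Formulation}\label{sec:prob}
Agent $i$ knows $A_i\in\real^{m\times m}$ and $b_i\in\real^m$. The group has to solve
\begin{equation}\label{eq:problem}
Ax=b,\qquad A=\sum_{i=1}^nA_i,\quad b=\sum_{i=1}^nb_i .
\end{equation}
With gains $\alpha,\beta,\gamma>0$ and $k=n\beta$, the solver of~\cite{SC} is
\begin{equation}\label{eq:sc}
\dot\xx=-\alpha L(t)\xx-k\AAA^\top\yy,\qquad
\dot\yy=-\gamma L(t)\yy+\AAA\dot\xx .
\end{equation}
It is initialized on the invariant set $J\yy=J(\AAA\xx-\bb)$.

We say that~\eqref{eq:sc} \emph{solves}~\eqref{eq:problem} if every such trajectory converges exponentially to a point $(\one\otimes x^*,0)$ with $Ax^*=b$. We say that it \emph{diverges} for $\{A_i\}$ if $A$ is invertible and, for all $\bb$ outside a proper subspace, the trajectory from the standard initialization $(0,-\bb)$ has $\xx$ unbounded.

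Let $a=\max_i\|A_i\|>0$ and $\bar A=A/n$, and let $\sigma$ be the least nonzero singular value of $\bar A$. The \emph{normalized step size} and the \emph{condition number} are
\[
K=ka^2,\qquad \kappa=a/\sigma\ge1,
\]
with $\kappa=1$ if $A=0$. Thus $\kappa$ accounts both for the conditioning of $A$ and for cancellation among the $A_i$. The scaling
\begin{equation}\label{eq:scale}
(k,\AAA,\bb,\yy)\mapsto(k/\lambda^2,\lambda\AAA,\lambda\bb,\lambda\yy)
\end{equation}
preserves~\eqref{eq:sc}, $K$ and $\kappa$. A bound on $a$ can be checked agent by agent, whereas $\kappa$ depends on the unknown sum. Our question is whether the gains must depend on $\kappa$, and how.

Assume that~\eqref{eq:problem} is consistent and subtract a solution from each $x_i$, so that $J\yy=J\AAA\xx$. Split $\xx=\bar x+\pp$ and $\yy=r+\ee$ along $\range J\oplus\range\Pi$, and write accordingly $\AAA=\left[\begin{smallmatrix}\bar A&B\\C&D\end{smallmatrix}\right]$. Then $r=\bar A\bar x+B\pp$ and
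\begin{subequations}\label{eq:err}
\begin{align}
\dot{\bar x}&=-k(\bar A^\top r+C^\top\ee),\label{eq:erra}\\
\dot\pp&=-\alpha L\pp-k(B^\top r+D^\top\ee),\label{eq:errb}\\
\dot\ee&=-\gamma L\ee+C\dot{\bar x}+D\dot\pp.\label{eq:errc}
\end{align}
\end{subequations}
The right-hand sides depend on $\bar x$ only through its projection $\bar x_+$ onto $\nulls(A)^\perp$. Hence $z=(\bar x_+,\pp,\ee)$ obeys a closed system $\dot z=F(L(t))z$, with $F$ affine in $L$. If $z$ decays exponentially, so does $\dot{\bar x}$, and therefore~\eqref{eq:sc} solves~\eqref{eq:problem}. This is why the null space condition of~\cite{SC} is not needed below.

The fixed undirected case is elementary and serves as our baseline.

\begin{lemma}\longthmtitle{Fixed undirected graphs}\label{lem:static}
If $L$ is the Laplacian of a connected undirected graph, then $F(L)$ is Hurwitz for all gains and all data.
\end{lemma}
\begin{IEEEproof}
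The function $V=\frac\alpha2\langle\xx,L\xx\rangle+\frac k2\|\yy\|^2$ is a positive definite quadratic form in $z$, and
\[
\dot V=-\|\dot\xx\|^2-k\gamma\langle\ee,L\ee\rangle .
\]
If $\dot V=0$, then $\ee=0$ and $\alpha L\xx+k\AAA^\top J\AAA\xx=0$. Taking the inner product with $\xx$ gives $\pp=0$ and $r=0$, so $z=0$.
\end{IEEEproof}

\section{Convergence Over Undirected Networks}
We first isolate a source of instability, and then determine on which undirected networks it is present.

\subsection{A Mechanism for Divergence}
Fix a network, possibly directed, and $\alpha,\gamma>0$. Let $\phi_i,\psi_i\in\real^d$ satisfy $\sum_i\phi_i=\sum_i\psi_i=0$, and let $\phi,\psi$ be the stacked vectors. Let $M_i\in\real^{d\times d}$ have an invertible average $\bar M$. Consider the solution of
\begin{equation}\label{eq:resp}
\dot\pp_\circ=-\alpha L\pp_\circ+\phi,\qquad
\dot\ee_\circ=-\gamma L\ee_\circ+\Pi\MM\dot\pp_\circ
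\end{equation}
starting from zero, which is bounded. We define the \emph{drift} as
\[
\Gamma=\av\langle\psi,\ee_\circ\rangle .
\]
Informally, a nearly constant residual pulls the agents apart by $\pp_\circ$. On a fixed graph this disagreement settles, so the tracking error $\ee_\circ$ dies out and $\Gamma=0$. On a varying graph the disagreement keeps moving, and $\ee_\circ$ can acquire a nonzero mean. The next result shows that this bias can reverse the direction of descent.

\begin{proposition}\longthmtitle{Positive drift causes divergence}\label{prop:drift}
Let $0<c<\Gamma$. For all sufficiently small $k>0$, the dynamics~\eqref{eq:sc} diverges for
\begin{equation}\label{eq:data}
A_i=\begin{bmatrix}ck&\phi_i^\top\\ \psi_i&M_i\end{bmatrix}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Here $\bar A=\diag(ck,\bar M)$ is invertible, $B$ and $C$ do not depend on $k$, and $D=D_0+O(k)$. Prepend a zero coordinate to each block of $\phi$, $\psi$ and $\pp_\circ$, so that $B^\top\iota=\phi$ and $C\iota=\psi$. Extend $\ee_\circ$ to the solution of $\dot\ee_\circ=-\gamma L\ee_\circ+D_0\dot\pp_\circ$ starting from zero. This solution is bounded, and $\langle\psi,\ee_\circ\rangle$ is unchanged.

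Take $b_i=-\bar A\iota$ for all $i$. In the coordinates~\eqref{eq:err}, the standard initialization is $\bar x=\iota$, $\pp=\ee=0$. Define $\xi,\eta,\dd_1,\dd_2$ by
\begin{gather*}
\bar x=\xi\,[1;k^2\eta],\\
\pp=k^2\xi(\dd_1-c\pp_\circ),\qquad \ee=k^2\xi(\dd_2-c\ee_\circ).
\end{gather*}
Initially $\xi=1$ and $\eta,\dd_1,\dd_2$ vanish. We work on the maximal interval on which $\xi>0$ and $\|\dd_1\|,\|\dd_2\|<1$. All implied constants below are independent of $k$ and $t$.

On this interval,
\[
r=\xi\,[\,ck+O(k^2);\ k^2(\bar M\eta+O(1))\,].
\]
The first row of~\eqref{eq:erra} therefore gives
\begin{equation}\label{eq:xi}
\dot\xi/\xi=k^3\big(c\langle\psi,\ee_\circ\rangle-c^2-\langle\psi,\dd_2\rangle+O(k)\big),
\end{equation}
which is $O(k^3)$. The remaining rows give
\[
\dot\eta=-k\big(\bar M^\top\bar M+O(k^2)\big)\eta+O(k),
\]
so $\eta=O(1)$. Consequently, $r=\xi(ck\iota+O(k^2))$ and $\dot{\bar x}=O(k^3)\xi$. Dividing~\eqref{eq:errb} and~\eqref{eq:errc} by $k^2\xi$, and using the equations for $\pp_\circ$ and $\ee_\circ$, we obtain
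\begin{align*}
\dot\dd_1&=-\alpha L\dd_1+O(k),\\
\dot\dd_2&=-\gamma L\dd_2+D_0\dot\dd_1+O(k).
\end{align*}
Uniform exponential stability on $\range\Pi$ yields $\dd_1=O(k)$, then $\dot\dd_1=O(k)$, and then $\dd_2=O(k)$. For small $k$, the interval is thus $[0,\infty)$, and~\eqref{eq:xi} gives
\[
\limsup_{t\to\infty}\frac{\log\xi(t)}t=k^3\big(c(\Gamma-c)+O(k)\big)>0 .
\]
Finally, the trajectory is linear in $\bb$. The vectors $\bb$ for which $\xx$ is bounded thus form a subspace, and we have shown that it is proper.
\end{IEEEproof}

\subsection{Characterization of the Admissible Networks}
The next result shows that the drift is the only obstruction on undirected networks, and that any persistent variation produces it.

\begin{theorem}\longthmtitle{Dichotomy over undirected networks}\label{thm:dich}
Let $L$ be an undirected network.
\begin{itemize}
\item[(i)] If $L$ is quasi-static, then for all $\alpha,\beta,\gamma>0$, the dynamics~\eqref{eq:sc} solves every consistent equation~\eqref{eq:problem}.
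\item[(ii)] Otherwise, for all $\alpha,\beta,\gamma,\varepsilon>0$, there are symmetric $A_i\in\real^{2\times2}$ with $\|A_i\|\le\varepsilon$ and $A\succ0$ for which~\eqref{eq:sc} diverges.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Both parts use the following consequence of Markov's inequality. If $f\ge0$ is bounded and $\av f=0$, then for each $j$ the set of $t\ge j$ with $\int_{t-j}^{t+j}f>1/j$ has upper density zero.

(i) Let $\mathcal C$ be the compact set of undirected Laplacians $L_0$ with $L_0\succeq(\mu/T_0)\Pi$ and $\|L_0\|\le\sup_t\|L(t)\|$. By Lemma~\ref{lem:static} and compactness, there is $R>0$ with $\log\|\exp(RF(L_0))\|\le-2$ on $\mathcal C$. Let $\Phi$ be the transition matrix of $F(L(t))$, and consider the bounded function $f(t)=\log\|\Phi(t+R,t)\|$.

We claim that $\{f>-1\}$ has upper density zero. If not, we can choose $t_j$ in this set with $\int_{t_j}^{t_j+j}\|\Delta_h\|\le1/j$ for the first $j$ terms $h$ of an enumeration of the positive rationals. By (F1), a subsequence of $L(t_j+\cdot)$ has a weak-$*$ limit. The limit has $\Delta_h\equiv0$ for all rational $h$, so it is a constant $L_0$, and $L_0\in\mathcal C$ by~\eqref{eq:joint}. But then $\Phi(t_j+R,t_j)\to\exp(RF(L_0))$, which contradicts $f(t_j)>-1$.

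For $s\in[0,R]$ and any integer $l\geq1$, submultiplicativity gives
\[
\log\|\Phi((l+1)R,0)\|\le O(1)+\sum_{j=0}^{l-1}f(s+jR).
\]
Averaging over $s$ bounds the left side by $O(1)+\frac1R\int_0^{lR}f\le-l+o(l)$. Hence $z$ decays exponentially.

(ii) Let $P,H\in\real^{n\times n}$ solve
\[
\dot P=-\alpha LP+\Pi,\qquad\dot H=-\gamma LH+\dot P
\]
from zero, and set $Z=P-H$. These matrices are bounded and Lipschitz in $t$, and have zero row and column sums. They satisfy
\begin{equation}\label{eq:HZ}
\dot Z=\gamma LH,\qquad \Pi=\dot H+(\alpha+\gamma)LH+\alpha LZ .
\end{equation}
Since $L$ is symmetric, $H^\top L=\dot Z^\top/\gamma$. Multiplying the second equation by $H^\top$ and taking traces gives
\begin{equation}\label{eq:diss}
\tr H=(\alpha+\gamma)q+\frac12\frac{d}{dt}\tr\Big(H^\top H+\frac\alpha\gamma Z^\top Z\Big),
\end{equation}
where $q=\tr(H^\top LH)\ge0$. Thus $\av\tr H=(\alpha+\gamma)\av q$.

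We claim that $\av q>0$. Suppose instead that $\av q=0$. As $L$ is not quasi-static, the set $\{\|\Delta_h\|\ge\delta\}$ has positive upper density for some $h,\delta>0$. Choose $t_j\ge j$ in this set with $\int_{t_j-j}^{t_j+j}q\le1/j$. Shift time by $t_j$ and pass to a subsequence along which $L$ converges weak-$*$ and $H,Z$ converge locally uniformly. We keep the same letters for the limits, which are bounded and defined on all of $\real$. The limit $L$ is a.e.\ an undirected Laplacian, because these form a closed convex set. Moreover,~\eqref{eq:HZ} holds, $q=0$ a.e., and $\Delta_h(0)\ne0$. It follows that $LH=0$, that $Z$ is constant, and that
\[
\dot H=\Pi-\alpha LZ\quad\text{a.e.}
\]

Let $N(t)$ be the orthogonal projector onto $\nulls(L(t))\cap\one^\perp$, so that $H=NH$ a.e. The projector is determined by the connected components of the graph, so it takes finitely many values. On a level set $\{N=N_0\}$, the Lipschitz function $(I-N_0)H$ vanishes a.e., and hence so does its derivative. Therefore
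\[
\dot H=N\dot H=N(\Pi-\alpha LZ)=N\quad\text{a.e.}
\]
So $\tr H$ is bounded and nondecreasing, with integer-valued derivative $\tr N$. This forces $N=0$, and hence $H=0$, outside a set of finite measure. The monotone function $\tr H$ then vanishes at times tending to both $+\infty$ and $-\infty$, so it vanishes identically. We conclude that $\dot H=N=0$ and $\alpha LZ=\Pi$ a.e. Thus $L$ equals the constant $(\alpha Z)^{-1}$ on $\one^\perp$, which contradicts $\Delta_h(0)\neq0$ and proves the claim.

Since $\av\tr H>0$ and $\av$ is subadditive, some vector $\phi$ in an orthonormal basis of $\one^\perp$ has $\av\langle\phi,H\phi\rangle>0$. Take $d=1$, $\psi=\phi$ and $M_i=1$. Then $\ee_\circ=H\phi$, so $\Gamma>0$. By Proposition~\ref{prop:drift}, for every small gain $k'$ the dynamics diverges for the symmetric data~\eqref{eq:data}, whose average is $\diag(ck',1)\succ0$. By~\eqref{eq:scale}, it also diverges with the prescribed gain $k$ when the data are multiplied by $\sqrt{k'/k}$. This factor is arbitrarily small.
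\end{IEEEproof}

\begin{remark}\longthmtitle{Networks covered by the negative result}
Part (ii) applies to every nonconstant periodic undirected network, regardless of amplitude, smoothness or dwell time. By the law of large numbers, it also applies almost surely when a fair coin selects one of two distinct connected undirected graphs at regular intervals. There is no conflict with~\cite[Theorem IV.5]{SC}, where $\gamma$ is chosen after the data. \oprocend
\end{remark}

\section{Gain Threshold Over Weight-Balanced Networks}
We now quantify how the gains must depend on $\kappa$ for networks in $\mathcal N_\rho$, which may be directed. Throughout, $\tau=\sqrt{1-\rho^2}$.

\subsection{Sufficient Condition}
The following estimate shows that the condition number matters only at low frequencies.

\begin{lemma}\longthmtitle{Bound on the coupling}\label{lem:S}
Let $a=1$, $s=\ii\omega$ with $\omega>0$, and $S=D-kC(sI+k\bar A^\top\bar A)^{-1}\bar A^\top B$. Then
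\[
\|S\|^2\le\varsigma^2:=\max\{1,\min\{\kappa^2,k/\omega\}\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Sigma=\bar A\bar A^\top$. Given $\pp$, set $\bar x=-k\bar A^\top(sI+k\Sigma)^{-1}B\pp$. Then $\AAA(\bar x+\pp)$ has the orthogonal components $r=s(sI+k\Sigma)^{-1}B\pp$ and $S\pp$. Since $\|\AAA\|=1$,
\[
\|S\pp\|^2\le\|\pp\|^2+\|\bar x\|^2-\|r\|^2=\|\pp\|^2+\langle B\pp,f(\Sigma)B\pp\rangle,
\]
where $f(\lambda)=(k^2\lambda-\omega^2)/(\omega^2+k^2\lambda^2)$. As $\Sigma+BB^\top\preceq I$, we can write $B=(I-\Sigma)^{1/2}V$ with $\|V\|\le1$. Hence $\|S\|^2$ is at most the largest among $1$ and the numbers
\[
1+(1-\lambda)f(\lambda)=\frac{\lambda(\omega^2+k^2)}{\omega^2+k^2\lambda^2},\quad\lambda\in\{0\}\cup[\kappa^{-2},1].
\]
If $\omega\ge k$, then $f\le0$ and these numbers are at most $1$. If $\omega\le k$, they are at most $(\omega^2+k^2)/(2k\omega)\le k/\omega$. In all cases, the number is $0$ for $\lambda=0$ and at most $1/\lambda\le\kappa^2$ otherwise.
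\end{IEEEproof}

\begin{theorem}\longthmtitle{Gain linear in the condition number}\label{thm:suff}
Let $L\in\mathcal N_\rho$, let~\eqref{eq:problem} be consistent, and define $G=\min\{\alpha+\gamma,\ \alpha\gamma\tau/K\}$. If
\begin{equation}\label{eq:cond}
\tau^3G\ge K(\rho^2\kappa+3),
\end{equation}
then~\eqref{eq:sc} solves~\eqref{eq:problem}.
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:scale}, we may take $a=1$ and $K=k$. In~\eqref{eq:err}, write $L\pp=\pp-\uu$ and $L\ee=\ee-\vv$, where $\uu,\vv\in\range\Pi$ satisfy $\|\uu\|\le\rho\|\pp\|$ and $\|\vv\|\le\rho\|\ee\|$. This gives a time-invariant system with inputs $\uu,\vv$ and state matrix $F(\Pi)$, which is Hurwitz by Lemma~\ref{lem:static}. Set $\delta=\alpha^{-1}\sqrt{k\kappa G/\tau}$. By (F2), it suffices to show that the transfer function from $(\uu,\delta\vv)$ to $(\pp,\delta\ee)$ has peak gain less than $1/\rho$.

Let $s=\ii\omega$ with $\omega>0$. Eliminating $\bar x$ from the harmonic response gives
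\begin{align*}
((s+\alpha)I+Y_1)\pp+kS^\top\ee&=\alpha\uu,\\
((s+\gamma)I+Y_2)\ee-sS\pp&=\gamma\vv,
\end{align*}
with $Y_1=ksB^\top(sI+k\bar A\bar A^\top)^{-1}B$ and $Y_2=ksC(sI+k\bar A^\top\bar A)^{-1}C^\top$. For $\lambda\ge0$, the number $s/(s+k\lambda)$ lies in the closed first quadrant, and hence so do the numerical ranges of $Y_1$ and $Y_2$. Thus $\|((s+\alpha)I+Y_1)\pp\|\ge|s+\alpha|\|\pp\|$, and similarly for $Y_2$. By Lemma~\ref{lem:S}, we have elementwise
\begin{equation}\label{eq:comp}
\begin{bmatrix}\|\uu\|\\ \delta\|\vv\|\end{bmatrix}\ge
X\begin{bmatrix}\|\pp\|\\ \delta\|\ee\|\end{bmatrix},\qquad
X=\begin{bmatrix}m_1&-t_1\\-t_2&m_2\end{bmatrix},
\end{equation}
where $m_1=|1+s/\alpha|$, $m_2=|1+s/\gamma|$, $t_1=k\varsigma/(\alpha\delta)$ and $t_2=\delta\omega\varsigma/\gamma$.

Let $\Theta=|(\tau+s/\alpha)(\tau+s/\gamma)|$, so that $\Theta^2=(m_1^2-\rho^2)(m_2^2-\rho^2)$. Expanding the determinant and dropping the term $t_1^2t_2^2$,
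\begin{equation}\label{eq:det}
\det(X^\top X-\rho^2I)\ge\Theta^2-\rho^2(t_1^2+t_2^2)-2m_1m_2t_1t_2 .
\end{equation}
We have $\Theta\ge\tau^2m_1m_2\ge\tau^2$. The imaginary part of the product defining $\Theta$ also gives $\Theta\ge\tau\omega(\alpha+\gamma)/(\alpha\gamma)$. By the definition of $G$, these bounds imply
\[
\Theta\ge\frac{\tau G}{\alpha\gamma}\max\{\omega,k\}\ge\frac{\tau G}{\alpha\gamma}\,\omega\varsigma^2 .
\]
With $\epsilon=k/(\tau^3G)$, it follows that
\[
\frac{t_1^2}{\Theta^2}\le\epsilon\frac{\varsigma^2}\kappa,\qquad
\frac{t_2^2}{\Theta^2}\le\epsilon\frac\kappa{\varsigma^2},\qquad
\frac{m_1m_2t_1t_2}{\Theta^2}\le\epsilon .
\]
Since $1\le\varsigma\le\kappa$, we have $\varsigma^2/\kappa+\kappa/\varsigma^2\le\kappa+1/\kappa$. The right side of~\eqref{eq:det} is therefore at least
\[
\Theta^2\big(1-\epsilon(\rho^2\kappa+\rho^2/\kappa+2)\big),
\]
which is positive by~\eqref{eq:cond}.

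Positivity persists when $(t_1,t_2)$ is scaled down to zero, so $\rho$ is never a singular value along this deformation. At zero, the singular values are $m_1,m_2>\rho$. Hence $\|X^{-1}\|<1/\rho$ and $\det X>0$. The latter makes $X^{-1}$ elementwise nonnegative, so~\eqref{eq:comp} bounds the gain at frequency $\omega$ by $\|X^{-1}\|$. The estimates on $X$ also hold at $\omega=0$ with $\varsigma=\kappa$, so the strict bound extends there by continuity. Since the transfer function is real and strictly proper, its peak gain is less than $1/\rho$.
\end{IEEEproof}

\begin{remark}\longthmtitle{Comparison with the known bound}
For given $\alpha$, $K$ and $\rho$, condition~\eqref{eq:cond} holds with $\gamma=O(\kappa)$. The matrices in~\cite[Theorem IV.5]{SC} satisfy $\lambda_2(\mathbf Q_{11})\le k\sigma^2$, as seen by testing on consensus vectors. They also satisfy $\|\mathbf Q_{12}\|\ge ka/2$, because $2\mathbf Q_{12}=(kI+\alpha L^\top+k\AAA^\top J\AAA)\AAA^\top$. On $\mathcal N_\rho$, that result thus requires $\gamma>K(\kappa^2-4)/8$ for every equation. \oprocend
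\end{remark}

\begin{remark}\longthmtitle{Semidefinite local matrices}
If every $A_i$ is symmetric positive semidefinite and $a=1$, then $B^\top=C=D^{1/2}V\bar A^{1/2}$ with $\|V\|\le1$. In this case,
\[
S=D^{1/2}\big(I-VV^\top+sV(sI+k\bar A^2)^{-1}V^\top\big)D^{1/2}
\]
is a contraction, so Theorem~\ref{thm:suff} holds with $\kappa$ replaced by $1$. The dependence on $\kappa$ arises only for the more general local matrices that~\eqref{eq:sc} was designed to admit. \oprocend
\end{remark}

\subsection{Exactness of the Threshold}
Fix $\alpha$, $\gamma$ and $\rho$. Let $\kappa^*(K)$ be the infimum of $\kappa$ over all instances that~\eqref{eq:sc} fails to solve, where an instance consists of a network in $\mathcal N_\rho$, a consistent equation, and a gain $\beta$ with $n\beta a^2=K$. The next result shows that the coefficient of $\kappa$ in~\eqref{eq:cond} cannot be improved.

\begin{theorem}\longthmtitle{Critical condition number}\label{thm:sharp}
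For all $\alpha,\gamma>0$ and $\rho\in(0,1)$,
\[
\lim_{K\to0}K\kappa^*(K)=\frac{(\alpha+\gamma)(1-\rho^2)^{3/2}}{\rho^2}.
\]
The limit is the same if only periodic undirected networks and invertible $A\in\real^{4\times4}$ are allowed.
\end{theorem}
\begin{IEEEproof}
Let $\Gamma^*=\rho^2/(\tau^3(\alpha+\gamma))$. For small $K$ we have $G=\alpha+\gamma$, so Theorem~\ref{thm:suff} gives $K\kappa^*\ge1/\Gamma^*-3K/\rho^2$. For the converse, we construct a continuum of agents with drift $\Gamma^*$ and then discretize it.

Identify $\real^3$ with $\real\times\mathbb C$, set $\omega=\tau\sqrt{\alpha\gamma}$, and let
\begin{align*}
\theta_1(t)&=\frac1{\alpha\tau^2}\Big(1,\ \rho\sqrt{\tfrac\alpha{\alpha+\gamma}}\,e^{\ii\omega t}\Big),\\
\theta_2(t)&=\frac1{\gamma\tau^2}\Big(1,\ \ii\rho\sqrt{\tfrac\gamma{\alpha+\gamma}}\,e^{\ii\omega t}\Big).
\end{align*}
The vectors $\rho\alpha\theta_1$ and $\alpha\theta_1+\dot\theta_1-\iota$ have different first coordinates and the same squared norm, $\frac{\rho^2}{\tau^4}(1+\frac{\rho^2\alpha}{\alpha+\gamma})$. Let $R_1(t)$ be the Householder reflection that exchanges them. In the same way, let $R_2(t)$ exchange $\rho\gamma\theta_2$ and $\gamma\theta_2-\dot\theta_2-\iota$. Both reflections are continuous and periodic in $t$, and
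\[
\dot\theta_1=-\alpha(I-\rho R_1)\theta_1+\iota,\qquad
\dot\theta_2=\gamma(I-\rho R_2)\theta_2-\iota .
\]
With $M_0=\diag(0,1,1)$, we have $\theta_2^\top M_0\dot\theta_1=\Gamma^*$ for all $t$.

Let $\Omega=\mathrm O(3)\times\mathrm O(3)$, with Haar probability measure. On $L^2(\Omega)$, define
\[
(U(t)f)(g_1,g_2)=f(g_1R_1(t),g_2R_2(t)).
\]
This operator is self-adjoint and unitary, and it preserves constants and nonnegativity. Consider the zero-mean functions
\begin{gather*}
\phi=g_1\iota,\qquad\psi=g_2\iota,\qquad M=g_2M_0g_1^\top,\\
f_1=g_1\theta_1(t),\qquad f_2=g_2\theta_2(t).
\end{gather*}
They satisfy $\langle f_2,M\dot f_1\rangle=\Gamma^*$ and
\begin{equation}\label{eq:cont}
\dot f_1=-\alpha(I-\rho U)f_1+\phi,\quad\dot f_2=\gamma(I-\rho U)f_2-\psi .
\end{equation}
Moreover, $\left[\begin{smallmatrix}0&\phi^\top\\ \psi&M\end{smallmatrix}\right]$ is orthogonal at every point of $\Omega$.

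As a measure space, $\Omega$ is isomorphic to $[0,1]$. Cut the interval into $n$ equal cells, one per agent, and let $E$ average over each cell. Then $E\to I$ strongly as $n\to\infty$, and hence uniformly on compact subsets of $L^2(\Omega)$. On step functions, $EU(t)$ is a symmetric stochastic $n\times n$ matrix. Therefore
\[
L(t)=I-\rho EU(t)-(1-\rho)J
\]
is a periodic undirected network in $\mathcal N_\rho$. Give the agents the cell values of $E\phi$, $E\psi$ and $EM+I/n$. Then $\bar M=I/n$ is invertible. Let $\Gamma_n$ be the resulting drift.

Below, $o(1)$ refers to $n\to\infty$ and is uniform in $t$. Applying $E$ to~\eqref{eq:cont} gives
\begin{align*}
E\dot f_1&=-\alpha LEf_1+E\phi+o(1),\\
E\dot f_2&=\gamma LEf_2-E\psi+o(1).
\end{align*}
We have $(1-\rho)\Pi\preceq L\preceq2\Pi$. Comparing with~\eqref{eq:resp} thus shows that $\dot\pp_\circ=E\dot f_1+o(1)$, up to an exponentially decaying transient, and that $\ee_\circ$ is bounded uniformly in $n$ and $t$. Furthermore,
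\[
\frac d{dt}\langle Ef_2,\ee_\circ\rangle=-\langle E\psi,\ee_\circ\rangle+\langle Ef_2,\MM\dot\pp_\circ\rangle+o(1).
\]
Averaging in time gives $\Gamma_n=\av\langle Ef_2,(EM)E\dot f_1\rangle+o(1)$. The three factors are uniformly bounded pointwise and converge in $L^2(\Omega)$, uniformly in $t$. Hence $\Gamma_n\to\Gamma^*$.

Finally, fix a large $n$ and $c\in(0,\Gamma_n)$. By Proposition~\ref{prop:drift}, the dynamics diverges for~\eqref{eq:data} for all small $k$. For these data, $a\le1+1/n+ck$ and $\sigma=ck$, so $K\kappa=a^3/c$. By continuity, $K=ka^2$ takes every small positive value. Therefore $\limsup_{K\to0}K\kappa^*\le(1+1/n)^3/c$. Letting $c\to\Gamma_n$ and then $n\to\infty$ completes the proof.
\end{IEEEproof}

\section{Distributed Algorithm Without the Drift}
The drift arises because agent $i$ moves along its own vector $A_i^\top y_i$, so that even a constant residual creates disagreement. To avoid this, we let the agents also track the average of these vectors:
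\begin{subequations}\label{eq:new}
\begin{align}
\dot\xx&=-L(t)\xx-k\ww,\\
\dot\yy&=-L(t)\yy+\AAA\dot\xx,& \yy(0)&=\AAA\xx(0)-\bb,\\
\dot\ww&=-L(t)\ww+\AAA^\top\dot\yy,& \ww(0)&=\AAA^\top\yy(0).
\end{align}
\end{subequations}
Each agent stores and transmits three vectors in $\real^m$. Let $\nu\ge1$ bound the $L^2$ gains from $f$ to $\Pi\zeta$ and to $\dot\zeta$ in the system $\dot\zeta=-L\zeta+f$, for all initial times. This constant is finite and depends only on the network. On $\mathcal N_\rho$, one can take $\nu=2/(1-\rho)$.

\begin{proposition}\longthmtitle{Step size independent of the condition number}
Let $L$ be any network and let $3\nu^3K<1$. Then, whether or not~\eqref{eq:problem} is consistent, the state $\xx$ of~\eqref{eq:new} converges exponentially to $\one\otimes x^*$, where $x^*$ minimizes $\|Ax-b\|$.
\end{proposition}
\begin{IEEEproof}
For any minimizer $x_0$, the consensus state $(x_0,(Ax_0-b)/n,0)$ is an equilibrium. After subtracting it, the trajectory satisfies $J\yy=J\AAA\xx$ and $J\ww=J\AAA^\top\yy$. As in Section~\ref{sec:prob}, $z=(\bar x_+,\pp,\ee,\Pi\ww)$ obeys a closed linear system. The gradient error is
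\[
\dd=\ww-\bar A^\top\bar A\bar x=\bar A^\top B\pp+C^\top\ee+\Pi\ww .
\]
Let $|\cdot|$ be the $L^2$ norm on $[t_0,T]$, and let $\lesssim$ denote inequality up to an additive term $O(\|z(t_0)\|)$, uniformly in $t_0$ and $T$. The three equations in~\eqref{eq:new} give, in turn,
\[
|\pp|,|\dot\xx|\lesssim\nu k|\ww|,\quad
|\ee|,|\dot\yy|\lesssim\nu^2ak|\ww|,\quad
|\Pi\ww|\lesssim\nu^3K|\ww| .
\]
Hence $|\dd|\lesssim3\nu^3K|\ww|$. Integrating $\frac d{dt}\frac12\|\bar A\bar x\|^2=-k\langle\ww-\dd,\ww\rangle$ gives $|\ww|^2-|\dd||\ww|\le O(\|z(t_0)\|^2)$, and so $|\ww|=O(\|z(t_0)\|)$. The same bound follows for $\pp$, $\ee$, $\dd$ and $\bar A^\top\bar A\bar x$, and thus for $z$. By (F3), $z$ decays exponentially. So does $\dot{\bar x}=-kJ\ww$, and the agents converge to a common point of $x_0+\nulls(A)$.
\end{IEEEproof}

\section{Example}
Consider two agents joined by one link of oscillating weight, $L(t)=(1+\rho\cos\omega t)\Pi$, with
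\[
A_1=\begin{bmatrix}ck&1\\1&1\end{bmatrix},\qquad
A_2=\begin{bmatrix}ck&-1\\-1&1\end{bmatrix}.
\]
The matrix $A$ is diagonal and positive definite, and by Lemma~\ref{lem:static} the solver converges if the weight is frozen at any of its values. To first order in $\rho$, the restriction of $H$ to $\one^\perp$ is the response of the filter $s/((s+\alpha)(s+\gamma))$ to $-\rho\cos\omega t$. Identity~\eqref{eq:diss} then gives
\[
\Gamma=\frac{(\alpha+\gamma)\,\omega^2\rho^2}{2(\omega^2+\alpha^2)(\omega^2+\gamma^2)}+O(\rho^3).
\]
The solver diverges for every $c\in(0,\Gamma)$ and all small $k$. The leading term is positive at every frequency $\omega>0$. It peaks at $\omega=\sqrt{\alpha\gamma}$ with value $\rho^2/(2(\alpha+\gamma))$, so for small $\rho$ two agents already attain the order of the threshold in Theorem~\ref{thm:sharp}.

\section{Conclusions and Future Work}
We have shown that the solver of~\cite{SC} admits gains independent of the condition number on an undirected network exactly when the network is quasi-static. Over weight-balanced networks with a given mixing parameter, a gain linear in the condition number suffices, and we have found the exact constant in the limit of small step size. Tracking one more average removes this dependence. It remains open whether the negative half of the dichotomy holds for all directed networks, where~\eqref{eq:diss} is not available. Other open problems are the exact threshold for large step sizes and whether a third state is necessary.

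\begin{thebibliography}{99}
\bibitem{SC} P.~Srivastava and J.~Cort\'es, ``Solving linear equations with separable problem data over directed networks,'' arXiv:2103.03507, 2021.
\bibitem{MLM} S.~Mou, J.~Liu, and A.~S.~Morse, ``A distributed algorithm for solving a linear algebraic equation,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{SAH} G.~Shi, B.~D.~O.~Anderson, and U.~Helmke, ``Network flows that solve linear equations,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{SOM} D.~P.~Spanos, R.~Olfati-Saber, and R.~M.~Murray, ``Distributed sensor fusion using dynamic consensus,'' in \emph{IFAC World Congress}, 2005.
\bibitem{LT} J.~Lu and C.~Y.~Tang, ``A distributed algorithm for solving positive definite linear equations over networks with membership dynamics,'' arXiv:1306.0260.
\bibitem{XBL} L.~Xiao, S.~Boyd, and S.~Lall, ``A scheme for robust distributed sensor fusion based on average consensus,'' in \emph{Proc. IPSN}, 2005.
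\bibitem{Lib} D.~Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.
\bibitem{SVL} A.~Sundararajan, B.~Van Scoy, and L.~Lessard, ``Analysis and design of first-order distributed optimization algorithms over time-varying graphs,'' arXiv:1907.05448.
\bibitem{DNY} D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin, and A.~Gasnikov, ``Accelerated consensus and decentralized optimization over slowly varying networks,'' arXiv:2609.33824, 2026.
\bibitem{WHAY} F.~Wang, Y.~He, S.~Alghunaim, and K.~Yuan, ``On the limits of stochastic Push-Pull over time-varying digraphs,'' arXiv:2610.32422, 2026.
\bibitem{LXH} X.~Li, L.~Xie, and Y.~Hong, ``Distributed aggregative optimization over multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
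\bibitem{KPZ} P.~P.~Khargonekar, I.~R.~Petersen, and K.~Zhou, ``Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory,'' \emph{IEEE Trans. Autom. Control}, vol.~35, 1990.
\bibitem{Dat} R.~Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM J. Math. Anal.}, vol.~3, 1972.
\end{thebibliography}

\end{document}
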